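# A Direct Proof of Second-Order Correctness of the Perturbation Bootstrap in Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Gregory and Lahiri [*Ann. Statist.* **47** (2019) 2080–2116] introduced a modified perturbation bootstrap for the Adaptive Lasso (Alasso). Their main theorem states that, for $p\le n$, it approximates the law of the studentized estimator with error $o_p(n^{-1/2})$, uniformly over convex sets. We give a short proof that invokes no theorem on Edgeworth expansions: we add a little Gaussian noise and compare two densities directly. The proof also gives the leading term of the error, and this shows that the statement needs a correction. Under the original hypotheses, the conclusion holds if and only if an explicit nonrandom sequence $\kappa_n$ tends to zero. This is automatic when the nonzero coefficients are bounded away from zero, but it can fail otherwise. The theorem is thus proved in every case in which it is true.

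## 1 Introduction

Suppose that responses $y_1,\dots,y_n$ obey the linear model
$$y_i=x_i'\beta+\epsilon_i,\tag{1.1}$$
with nonrandom $x_i\in\mathbb R^p$ and iid errors. The design, the dimension and $\beta$ may change with $n$, and only $p_0$ coefficients are nonzero. The Alasso estimator of Zou (2006) is
$$\hat\beta=\operatorname*{arg\,min}_t\Big[\sum_{i=1}^n(y_i-x_i't)^2+\lambda_n\sum_{j=1}^p|\tilde\beta_j|^{-\gamma}|t_j|\Big].\tag{1.2}$$
Here $\lambda_n,\gamma>0$, and for $p\le n$ the initial estimator $\tilde\beta$ is ordinary least squares (OLS).

Das, Gregory and Lahiri (2019), DGL(19) from now on, modified the bootstrap of Minnier, Tian and Cai (2011). They constructed a $q$-dimensional pivot $R_n$ and a bootstrap version $R_n^*$. Their main result is Theorem 5.1, the first theorem of their Section 5.2 (we follow the arXiv version). It states that, for $p\le n$ and under (A.1)–(A.6) below,
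$$\Delta_n:=\sup_{B\in\mathcal C_q}\big|\mathbf P_*(R_n^*\in B)-\mathbf P(R_n\in B)\big|=o_p(n^{-1/2}).\tag{1.3}$$
Here $\mathcal C_q$ is the class of convex Borel sets and $\mathbf P_*$ is probability given the data.

This statement cannot be proved verbatim, because Theorem 1 below is a counterexample. Under exactly the same assumptions we prove an asymptotic formula for $\Delta_n$ (Theorem 2), which yields (1.3) whenever (1.3) is true. A short addition treats $p>n$. The separate results of DGL(19) on a bias-corrected pivot and on the naive bootstrap are not considered.

The proof in DGL(19) computes cumulants of a stochastic approximation, derives an Edgeworth expansion for each pivot, and matches coefficients. For the validity of the expansions it refers to Chatterjee and Lahiri (2013) and Das and Lahiri (2019), and so to the theory of Bhattacharya and Ranga Rao (1986). Two observations let us do without these results.

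1. Up to $o(n^{-1/2})$, each pivot has the form $(S-m)/\sqrt{1+V/\sqrt n}$, where $(S,V)$ is a sum of independent vectors. After $(S,V)$ is smoothed at scale $1/n$, this ratio has an explicit density.
2. Apart from the effect of the shifts $m$, the two densities differ by less than $n^{-1/2}$ by a power of $n$. Logarithmic factors are therefore harmless, and a sup-norm bound on a ball of radius $\log n$ is enough. Plain Fourier inversion gives this bound, with no derivatives of characteristic functions and no Hermite polynomials.

Beyond textbook facts, we quote only the Fuk–Nagaev inequality and the Gaussian bound for neighbourhoods of convex boundaries.

Several ingredients come from earlier work. Solving the Karush–Kuhn–Tucker (KKT) conditions on the true support follows Zou (2006), Chatterjee and Lahiri (2013) and DGL(19). Matching three moments in the wild bootstrap of Wu (1986) goes back to Liu (1988) and Mammen (1993). Zhilova (2020) compares sums through matched moments without Edgeworth expansions. Changing variables in a density is the idea of Bhattacharya and Ghosh (1978), who apply it to an Edgeworth density. Gaussian smoothing is also standard; Das and Das (2020) use it for a perturbation bootstrap.

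The closest later paper is Das, Chatterjee and Lahiri (2019), which again uses Edgeworth expansions. Its condition (A.7)(i) restricts the derivative of the penalty weights, and a restriction of that kind excludes our counterexample. We know of no earlier necessary and sufficient condition for (1.3). Koike (2024) and Das (2026) develop expansions for the wild bootstrap of high-dimensional sums. Pötscher and Schneider (2009) prove first-order impossibility results for the Alasso, which concern much smaller coefficients than those allowed here.

Sections 2 and 3 describe the method and the assumptions. Section 4 gives the counterexample and Section 5 the positive results. All proofs are in Section 6, and Section 7 concludes.

## 2 The modified perturbation bootstrap and its pivots

Until Section 5.2 we take $p\le n$. Label the support of $\beta$ as $\mathcal A=\{1,\dots,p_0\}$, and let the superscript $(1)$ select the coordinates or columns in $\mathcal A$. Write $|\cdot|$ for the Euclidean or Frobenius norm. For an array $w_1,\dots,w_n$ of numbers, vectors or tensors, put
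$$\langle w\rangle=n^{-1}\sum_iw_i,\qquad \|w\|_\ell=\langle|w|^\ell\rangle^{1/\ell}.$$
Let $C=\langle xx'\rangle$, with leading $p_0\times p_0$ block $C_{11}$. Let $D$ be a $q\times p$ matrix with $q$ fixed and $|D|=O(1)$. Set
$$\tilde x_i=C^{-1}x_i,\qquad z_i=C_{11}^{-1}x_i^{(1)},\qquad M=D^{(1)}C_{11}^{-1},\qquad \xi_i=Mx_i^{(1)}.$$

Take iid nonnegative $G_i^*$ with mean $\mu>0$, and put $g_i=G_i^*/\mu-1$, $\hat y_i=x_i'\hat\beta$ and $\hat\epsilon_i=y_i-\hat y_i$. The bootstrap estimator $\hat\beta^*$ minimizes
$$\sum_i(y_i-x_i't)^2g_i+\sum_i(\hat y_i-x_i't)^2(1-g_i)+\lambda_n\sum_j|\tilde\beta_j^*|^{-\gamma}|t_j|,$$
where $\tilde\beta^*$ minimizes the same expression without the penalty. For $d=\hat y_i-x_i't$,
$$(d+\hat\epsilon_i)^2g_i+d^2(1-g_i)=(d+\hat\epsilon_ig_i)^2+\hat\epsilon_i^2(g_i-g_i^2).$$
Hence, as DGL(19) observe, $\tilde\beta^*$ and $\hat\beta^*$ are the OLS and Alasso estimators for the responses
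$$x_i'\hat\beta+\hat\epsilon_ig_i.\tag{2.1}$$

For $t$ with support $\mathcal A$, define
$$\alpha_i(t)=\xi_i+\frac{\gamma\lambda_n}{2n}\,M\big(\operatorname{sgn}(t_j)|t_j|^{-\gamma-1}\tilde x_{ij}\big)_{j\in\mathcal A}.$$
For other $t$, replace $\mathcal A$ by the support of $t$, also in $M$ and $\xi_i$. Put $\hat\alpha_i=\alpha_i(\hat\beta)$ and
$$\hat\Sigma=\langle\hat\alpha\hat\alpha'\rangle,\quad \breve\Sigma=\langle\hat\alpha\hat\alpha'\hat\epsilon^2\rangle,\quad \hat\sigma^2=\langle\hat\epsilon^2\rangle,\quad \hat\sigma^{*2}=\langle(y-x'\hat\beta^*)^2g^2\rangle.$$
The pivots of DGL(19) are
$$R_n=\frac1{\hat\sigma}\,\hat\Sigma^{-1/2}\sqrt n\,D(\hat\beta-\beta),\qquad R_n^*=\frac{\hat\sigma}{\hat\sigma^*}\,\breve\Sigma^{-1/2}\sqrt n\,D(\hat\beta^*-\hat\beta).$$
They may be given any value when an inverse does not exist.

## 3 Assumptions

The following are the conditions of DGL(19), with their moment index equal to 6. A variable $\omega$ satisfies *Cramér's condition* if $\limsup_{|t|\to\infty}|\mathbf Ee^{\iota(t_1\omega+t_2\omega^2)}|<1$, where $\iota=\sqrt{-1}$. The letters $K$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

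**(A.1)** (i) The least eigenvalue of $C_{11}$ exceeds $cn^{-a}$ for some $a\in[0,1)$. (ii) $\max_{j\le p}\|x_{\cdot j}\|_{12}+\max_{j\le p_0}\|z_{\cdot j}\|_{12}=O(1)$. (iii) $\max_{j\le p}\|\tilde x_{\cdot j}\|_{12}=O(1)$.

**(A.2)** (i) $\bar\Sigma:=\langle\xi\xi'\rangle$ is bounded. (ii) $\|\xi\|_{12}=O(1)$. (iii) For large $n$, the covariance matrix of $n^{-1/2}\sum_i(\xi_i'\epsilon_i,\epsilon_i^2)'$ has least eigenvalue at least $c$.

**(A.3)** $cn^{-b}\le|\beta_j|\le K$ for $j\in\mathcal A$, where $0\le b<1/4$ and $a+2b\le1$.

**(A.4)** $\mathbf E\epsilon_1=0$, $\mathbf E\epsilon_1^6<\infty$, and $\epsilon_1$ satisfies Cramér's condition.

**(A.5)** The $g_i$ are independent of the errors, $\mathbf Eg_1^2=\mathbf Eg_1^3=1$, $\mathbf Eg_1^6<\infty$, and $g_1$ satisfies Cramér's condition.

**(A.6)** For some $\delta_1\in(0,1)$ and all large $n$:

- (i) $\lambda_n/\sqrt n\le\delta_1^{-1}n^{-\delta_1-b\gamma}\min\{p_0^{-1},\,n^{-a/2}p_0^{-1/2}\}$;
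- (ii) $\lambda_nn^{(\gamma-1)/2}\ge\delta_1n^{\delta_1}p_0$;
- (iii) $p_0=o\big(n^{1/2}(\log n)^{-3/2}\big)$.

We write $\sigma^2=\mathbf E\epsilon_1^2$ and $\mu_3=\mathbf E\epsilon_1^3$. By (A.2), the eigenvalues of $\bar\Sigma$ are bounded away from zero and infinity.

## 4 Impossibility of second-order correctness under (A.1)–(A.6) alone

**Theorem 1.** *Let $p=p_0=q=1$, $x_i=D=1$, $\epsilon_1\sim N(0,1)$ and $G_1^*\sim\mathrm{Beta}(1/2,3/2)$. Take $\gamma=1$, $\lambda_n=n^{1/4}$ and $\beta=n^{-1/5}$. Then (A.1)–(A.6) hold, but*
$$n^{7/20}\Delta_n\ \xrightarrow{d}\ \frac{|N(0,1)|}{2\sqrt{2\pi}}.$$

The cause is the penalty bias. To leading order it shifts $R_n$ by $-n^{-1/4}/(2\beta)$ and $R_n^*$ by $-n^{-1/4}/(2\hat\beta)$. These shifts differ by a term of order $n^{-1/4}\beta^{-2}n^{-1/2}=n^{-7/20}$. The last step of the proof in DGL(19) takes the difference to be $o(n^{-1/2})$. Condition (A.6)(i) makes the bias small, but it does not make its derivative in $\beta$ small.

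## 5 Higher order results

### 5.1 Results for $p\le n$

The derivative of the bias, and the relevant measure of its size, are
$$J=\frac{\gamma\lambda_n}{2\sqrt n}\,M\operatorname{diag}\big(|\beta_j|^{-\gamma-1}\big)_{j\in\mathcal A},\qquad \kappa_n=\big|JC_{11}^{-1/2}\big|.$$
Let $N_n=n^{-1/2}\sum_iJz_i\epsilon_i$, so that $\mathbf E|N_n|^2=\sigma^2\kappa_n^2$.

**Theorem 2.** *Under (A.1)–(A.6),*
$$\sqrt n\,\Delta_n=\frac{|\bar\Sigma^{-1/2}N_n|}{\sigma\sqrt{2\pi}}+o_p(1+\kappa_n).\tag{5.1}$$
*Consequently $\Delta_n=o_p(n^{-1/2})$ if and only if $\kappa_n\to0$. Moreover $\kappa_n=O(n^{b-\delta_1})$, so (1.3) holds whenever $b<\delta_1$, and in particular when $b=0$.*

### 5.2 Results for $p>n$

In this case DGL(19) drop the second term of $\alpha_i(t)$ and use Lasso or ridge initial estimators. They assume the following.

**(A.7)** For some $\delta_2\in(0,\delta_1/\gamma)$,
$$\mathbf P\big(\sqrt n|\tilde\beta-\beta|_\infty>Kn^{\delta_2}\big)=o(n^{-1/2}),\qquad \mathbf P_*\big(\sqrt n|\tilde\beta^*-\hat\beta|_\infty>Kn^{\delta_2}\big)=o_p(n^{-1/2}).$$

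**Theorem 3.** *Assume (A.1)(i), (ii) and (A.2)–(A.7), with $b=0$ and $\delta_2<\delta_1$. If $\log p=O(n^{\delta_1-\gamma\delta_2})$, then $\Delta_n=o_p(n^{-1/2})$.*

**Remark.** The inequality $\delta_2<\delta_1$ is automatic for $\gamma\ge1$. DGL(19) use it implicitly when they deduce $p_0\lambda_nn^{\delta_2-1}=o(n^{-1/2})$ from (A.6)(i). Given this inequality, Theorem 3 contains the assertions about $R_n$ in their Theorems 5.3, 5.4 and 5.5(a). Beyond (A.7), it needs only six moments of the errors.

## 6 Proofs

### 6.1 Notations

Throughout, $n$ is large, $L=\sqrt{\log n}$ and $\nu=\min(\delta_1,1/4)$. "With high probability" (w.h.p.) means with probability $1-o(n^{-1/2})$. The bounds $O(\cdot)$ and $o(\cdot)$ inside such a statement are nonrandom.

**Standard inequalities.** Let $Y_i$ be independent centred vectors in a Euclidean space of any dimension, with $\sum\mathbf E|Y_i|^2\le v^2$. The Fuk–Nagaev inequality (Einmahl and Li, 2008, Theorem 3.1; Theorem 4 in the arXiv version) gives, for $\ell>2$ and $t>0$,
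$$\mathbf P\Big(\Big|\sum Y_i\Big|\ge2v+t\Big)\le e^{-t^2/(3v^2)}+K_\ell\,t^{-\ell}\sum\mathbf E|Y_i|^\ell,\tag{6.1}$$
where $K_\ell$ depends only on $\ell$. We always take $t=3vL$, so that the first term is $n^{-3}$. In particular, let $\eta_i$ be iid centred variables with a fixed law and a finite third moment, and let $w_i$ be nonrandom vectors. Taking $\ell=3$ and $v=K\|w\|_3$ gives
$$\Big|n^{-1/2}\sum w_i\eta_i\Big|\le K\|w\|_3L\quad\text{w.h.p.}\tag{6.2}$$

Let $\phi$ be the standard normal density on $\mathbb R^q$, and let $(\partial B)^\varepsilon$ be the $\varepsilon$-neighbourhood of the boundary of $B$. Then (Bhattacharya and Ranga Rao, 1986, Corollary 3.2)
$$\int_{(\partial B)^\varepsilon}\phi\le K_q\,\varepsilon\qquad(B\in\mathcal C_q,\ \varepsilon>0).\tag{6.3}$$

Finally, for real $w_i$, expanding the sixth power shows that
$$\mathbf E\Big(\sum w_i\epsilon_i\Big)^6\le K\Big(\sum w_i^2\Big)^3.\tag{6.4}$$

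**The penalty.** The matrices $C=\langle xx'\rangle$, $C_{11}^{-1}=\langle zz'\rangle$ and $M=\langle\xi z'\rangle$ have bounded entries, by the Cauchy–Schwarz inequality. Put
$$s(t)=\frac{\lambda_n}{2\sqrt n}\big(\operatorname{sgn}(t_j)|t_j|^{-\gamma}\big)_{j\in\mathcal A},\qquad \mathcal V=\{t:|t_j-\beta_j|\le|\beta_j|/2\text{ for }j\in\mathcal A\}.$$
By (A.3) and (A.6)(i),
$$\big|\partial^\ell s_j/\partial t_j^\ell\big|\le Kp_0^{-1}n^{\ell b-\delta_1}\quad\text{on }\mathcal V,\qquad \ell=0,1,2.\tag{6.5}$$
Thus $|s(t)|_1=O(n^{-\nu})$ on $\mathcal V$. The derivative of $Ms$ at $\beta$ is $-J$, and the norms of the columns of $J$ sum to $O(n^{b-\delta_1})$. In particular, $\kappa_n=O(n^{b-\delta_1})$.

Call $t$ *close* if $|t-\beta|_\infty=O(L/\sqrt n)$. Close vectors lie in $\mathcal V$. Since $b<1/4$, we have $n^{2b}L^2/n=O(n^{-1/2})$. So for close $t$ and $\bar t$, Taylor's formula at $\beta$ gives
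$$Ms(t)-Ms(\bar t)=-J(t-\bar t)^{(1)}+O(n^{-1/2-\nu}).\tag{6.6}$$
Set $\alpha_i=\alpha_i(\beta)$ and $\zeta_i=\xi_i+n^{-1/2}J\tilde x_i^{(1)}$. These two arrays differ only through the signs in the definition of $\alpha_i$. By (6.5), (A.1)(iii) and Minkowski's inequality, for close $t$ with support $\mathcal A$,
$$\|\zeta-\xi\|_{12}+\|\alpha-\xi\|_{12}=O(n^{-1/4}),\qquad \|\alpha(t)-\alpha\|_{12}=O(n^{-1/2-\nu}).\tag{6.7}$$

### 6.2 Preliminary Lemmas

The first lemma contains all the distribution theory. Call a sequence $R$ of random $q$-vectors a *ratio statistic* if, w.h.p.,
$$R=\frac{S-m}{\sqrt{1+V/\sqrt n}}+o(n^{-1/2}),\qquad S=n^{-1/2}\sum k_i\omega_i,\quad V=n^{-1/2}\sum h_i(\omega_i^2-1).\tag{6.8}$$
Here the $\omega_i$ are iid with a fixed law that has mean 0, variance 1 and six moments, and satisfies Cramér's condition. The quantities $k_i,m\in\mathbb R^q$ and $h_i\in\mathbb R$ are nonrandom and satisfy
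$$\|k\|_4+\|h\|_3=O(1),\qquad\langle h\rangle=1,\qquad|\langle kk'\rangle-I|+|m|=O(n^{-\nu}).$$
With $R$ we associate
$$\Omega=\langle kk'\rangle,\qquad\Theta=\mathbf E\omega_1^3\,\langle k^{\otimes3}\rangle,\qquad\rho=\operatorname{Cov}(S,V)=\mathbf E\omega_1^3\,\langle kh\rangle.$$

**Lemma 1.** *Let $R$ and $R^*$ be ratio statistics, possibly with different laws of $\omega_1$, such that*
$$|\Omega^*-\Omega|=O(n^{-1/2-\nu}),\qquad|\Theta^*-\Theta|+|\rho^*-\rho|=O(n^{-\nu}).\tag{6.9}$$
*Then*
$$\sup_{B\in\mathcal C_q}|\mathbf P(R^*\in B)-\mathbf P(R\in B)|=\frac{|m^*-m|}{\sqrt{2\pi}}+o\big(|m^*-m|+n^{-1/2}\big).$$

**Proof of Lemma 1.** Write $\tilde O$ for $O$ up to a fixed power of $\log n$. Let $(Z,Z_0)$ be an independent standard normal vector in $\mathbb R^{q+1}$. Let $f$ be the density of $(S+Z/n,\,V+Z_0/n)$, and $f_S$ that of $S+Z/n$. Let $\Gamma$ be the covariance matrix of $(S,V)$, and $\phi_\Gamma$ the $N(0,\Gamma)$ density. Stars denote the same objects for $R^*$.

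*Step 1: high frequencies.* Let $\chi$ be the characteristic function of $(\omega_1,\omega_1^2-1)$. Cramér's condition gives $1-|\chi(y)|^2\ge c$ for $|y|\ge K$. Since $|\chi|^2$ is a real characteristic function and $1-\cos2x\le4(1-\cos x)$, we have the classical inequality
$$1-|\chi(2y)|^2\le4(1-|\chi(y)|^2).$$
Doubling $y$ until its norm first reaches $K$ shows that $|\chi(y)|\le\exp\{-c(|y|^2\wedge1)\}$ for every $y$.

At $\tau=(t,t_0)$, the characteristic function of $(S,V)$ is $\psi(\tau)=\prod\chi(\tau_i)$, where $\tau_i=n^{-1/2}(t'k_i,t_0h_i)$. Now
$$\sum(|\tau_i|^2\wedge1)\ge\sum|\tau_i|^2-\sum|\tau_i|^3\ge\tfrac12|\tau|^2-K|\tau|^3/\sqrt n.$$
The right side is at least $|\tau|^2/4$ for $|\tau|\le\sqrt n/(4K)$, and the left side is nondecreasing along rays. Hence
$$|\psi(\tau)|\le\exp\{-c(|\tau|^2\wedge n)\}\quad\text{for all }\tau.\tag{6.10}$$
Letting $\tau\to0$ shows that the bounded matrix $\Gamma$ satisfies $\Gamma\ge cI$. The Fourier transform of $f$ is $\psi(\tau)e^{-|\tau|^2/(2n^2)}$. By (6.10), frequencies $|\tau|>\log n$ therefore contribute $O(1/n)$ to the inversion integrals for $f$, $f_S$ and their first two derivatives. The same holds for $\phi_\Gamma$ and $\phi$.

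*Step 2: low frequencies.* For independent centred real $X_i$ and $\ell\in\{3,4\}$,
$$\Big|\mathbf Ee^{\iota\sum X_i}-\exp\Big\{\sum_i\sum_{j=2}^{\ell-1}\frac{\mathbf E(\iota X_i)^j}{j!}\Big\}\Big|\le K\sum_i\mathbf E|X_i|^\ell.\tag{6.11}$$
To see this, put $\upsilon_i=\mathbf Ee^{\iota X_i}-1$. Then $\operatorname{Re}\upsilon_i\le0$ and $|\upsilon_i|\le2\wedge\mathbf EX_i^2$, so $|\upsilon_i|^2\le K\mathbf E|X_i|^\ell$. Telescoping gives $|\prod(1+\upsilon_i)-\prod e^{\upsilon_i}|\le\sum|\upsilon_i|^2$. Now expand $\upsilon_i$ by Taylor's formula, and use that $\exp$ is 1-Lipschitz on the left half-plane.

Apply (6.11) to $t'S+t_0V$ with $\ell=3$, and to $t'S$ with $\ell=4$. For $|\tau|\le\log n$ this gives
$$\psi(\tau)=e^{-\tau'\Gamma\tau/2}+\tilde O(n^{-1/2}),\qquad\psi(t,0)=\exp\Big\{-\frac{t'\Omega t}2-\frac{\iota\,\Theta(t,t,t)}{6\sqrt n}\Big\}+\tilde O(n^{-1}).$$
By Fourier inversion, Step 1 and (6.9), the following hold uniformly, for each partial derivative $\partial$ of order 0, 1 or 2:
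$$\partial f=\partial\phi_\Gamma+\tilde O(n^{-1/2}),\qquad\partial f_S=\partial\phi+\tilde O(n^{-\nu}),\qquad f_S^*=f_S+\tilde O(n^{-1/2-\nu}).\tag{6.12}$$

*Step 3: the denominator.* Put $d(v)=\sqrt{1+v/\sqrt n}$ for $|v|\le\log n$, and $d(v)=1$ otherwise. The vector $U=(S+Z/n-m)/d(V+Z_0/n)$ has density
$$f_U(x)=\int d(v)^qf\big(d(v)x+m,v\big)\,dv.$$
Let $x$ lie in the ball $\mathbb B=\{|x|\le\log n\}$. For $|v|\le\log n$ we have $d(v)=1+v/(2\sqrt n)+\tilde O(1/n)$. Since $f$ has two bounded derivatives, expansion about $d=1$ gives
$$f_U(x)=f_S(x+m)+\frac1{2\sqrt n}\int_{|v|\le\log n}v\,(q+x'\nabla_x)f(x+m,v)\,dv+\tilde O(1/n).$$
In the integral, replace $f(x+m,v)$ by $\phi_\Gamma(x,v)$, and then extend the range to $\mathbb R$. By (6.12) and $m=O(n^{-\nu})$, the integral changes by $\tilde O(n^{-\nu})$. The formula for a Gaussian conditional mean gives $\int v\phi_\Gamma(x,v)\,dv=\rho'\Omega^{-1}x\,\phi_\Omega(x)$. Since $\Omega=I+O(n^{-\nu})$, we obtain, uniformly on $\mathbb B$,
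$$f_U(x)=f_S(x+m)+\frac{\rho'x}{2\sqrt n}\,(q+1-|x|^2)\phi(x)+\tilde O(n^{-1/2-\nu}).\tag{6.13}$$
Subtract this from its starred version. By (6.9), (6.12) and the mean value theorem,
$$f_U^*(x)-f_U(x)=-(m^*-m)'x\,\phi(x)+\tilde O\big(n^{-\nu}(|m^*-m|+n^{-1/2})\big).\tag{6.14}$$

*Step 4: removing the noise.* By (6.2), $|S|+|V|+|Z|+|Z_0|=O(L)$ w.h.p. Hence, w.h.p., $U\in\mathbb B$ and $|R-U|<\varepsilon_n$ for some nonrandom $\varepsilon_n=o(n^{-1/2})$. On this event, if exactly one of $R$ and $U$ lies in $B$, then $U\in(\partial B)^{\varepsilon_n}$.

By (6.12) and (6.13), on $\mathbb B$,
$$f_U(x)\le\phi(x)+\tilde O(n^{-\nu})\le\phi(x)+(\log n)^{-q}\phi(x/\log n).$$
Applying (6.3) to $B$ and to $B/\log n$ gives $\mathbf P(U\in\mathbb B\cap(\partial B)^{\varepsilon_n})\le K\varepsilon_n$. Thus, uniformly over $\mathcal C_q$,
$$\mathbf P(R\in B)=\int_{B\cap\mathbb B}f_U+o(n^{-1/2}),$$
and likewise for $R^*$. Since $\mathbb B$ has volume $\tilde O(1)$, integrating (6.14) yields
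$$\mathbf P(R^*\in B)-\mathbf P(R\in B)=-\int_B(m^*-m)'x\,\phi(x)\,dx+o\big(|m^*-m|+n^{-1/2}\big).$$
The modulus of the integral is largest for the half-space $\{(m^*-m)'x\ge0\}$, where it equals $|m^*-m|/\sqrt{2\pi}$. ∎

The next lemma treats the models (1.1) and (2.1) together.

**Lemma 2.** *Let the responses be $x_i'\theta+e_i$, where $e_i=r_i\omega_i$ with $\omega_i$ as in (6.8). Suppose that $\theta$ and the $r_i$ are nonrandom, $\theta$ is close with support $\mathcal A$, and $\|r\|_6=O(1)$. Let $\tilde\theta$ and $\hat\theta$ be the initial and Alasso estimators, and put $W=n^{-1/2}\sum x_ie_i$ and $u=\sqrt n(\hat\theta-\theta)^{(1)}$. Then, w.h.p., $\tilde\theta\in\mathcal V$, $\hat\theta$ is close with support $\mathcal A$, and*
$$C_{11}u=W^{(1)}-s(\tilde\theta),\qquad|u|_\infty+|W^{(1)}|_\infty=O(L),\tag{6.15}$$
$$\sqrt n\,D(\hat\theta-\theta)=n^{-1/2}\sum\zeta_ie_i-Ms(\theta)+O(n^{-1/2-\nu}).\tag{6.16}$$

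**Proof of Lemma 2.** The vectors $W$, $C_{11}^{-1}W^{(1)}$ and $\sqrt n(\tilde\theta-\theta)$ have at most $3n$ coordinates in all. Each coordinate is a sum of terms $Y_i=n^{-1/2}w_ie_i$ with $\|w\|_{12}\le K$. Hence $\sum\mathbf EY_i^2\le K$. Also $\max w_i^6\le K\sqrt n$, so $\sum\mathbf EY_i^6\le Kn^{-3/2}$. By (6.1) with $\ell=6$ and a union bound, all these coordinates are $O(L)$ outside an event of probability $O(n^{-1/2}L^{-6})$. We work outside that event, so $\tilde\theta$ is close.

Define $u$ by the equation in (6.15). As $C_{11}^{-1}$ has bounded entries and $|s(\tilde\theta)|_1=O(1)$, we have $|u|_\infty=O(L)$. The vector $\theta+n^{-1/2}(u',0)'$ is therefore close, and it has the same signs as $\tilde\theta$ on $\mathcal A$. So it satisfies the KKT equations for $j\le p_0$. For $j>p_0$, (A.6)(ii) gives
$$\Big|W_j-\sum_{l\le p_0}C_{jl}u_l\Big|\le Kp_0L<cp_0n^{\delta_1}L^{-\gamma}\le\frac{\lambda_n}{2\sqrt n}|\tilde\theta_j|^{-\gamma}.\tag{6.17}$$
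Hence this vector is a minimizer. It is the only one, because (6.17) is strict and $C_{11}$ is positive definite.

Finally, $D^{(1)}u=n^{-1/2}\sum\xi_ie_i-Ms(\tilde\theta)$ and $\tilde\theta-\theta=\langle\tilde xe\rangle$. Thus (6.16) follows from (6.6). ∎

**Lemma 3.** *We have $\|\hat\epsilon\|_6=O_p(1)$. For nonrandom real $w_i$ with $\|w\|_4=O(1)$,*
$$\langle w(\hat\epsilon^2-\sigma^2)\rangle=O_p(n^{-1/2}),\qquad\langle w(\hat\epsilon^3-\mu_3)\rangle=O_p(n^{-1/4}).$$

**Proof of Lemma 3.** Apply Lemma 2 to (1.1). Let $\Pi=(n^{-1}z_i'x_l^{(1)})_{i,l}$, the orthogonal projection onto the span of the active design columns. By (6.15), w.h.p.,
$$d_i:=\epsilon_i-\hat\epsilon_i=n^{-1/2}u'x_i^{(1)}=(\Pi\epsilon)_i-n^{-1/2}z_i's(\tilde\beta).$$
The last term has $\|\cdot\|_6$-norm $O(n^{-1/2})$. Since $\sum_l\Pi_{il}^2=\Pi_{ii}=n^{-1}\sum_{j\le p_0}z_{ij}x_{ij}$, (6.4) and (A.1)(ii) give
$$\mathbf E\|\Pi\epsilon\|_6^6\le Kn^{-1}\sum_i\Pi_{ii}^3\le K(p_0/n)^3.$$
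Therefore $\|d\|_6=O_p(n^{-1/4})$, and $\|\hat\epsilon\|_6=O_p(1)$.

With $\epsilon$ in place of $\hat\epsilon$, both averages in the lemma are $O_p(n^{-1/2})$ by Chebyshev's inequality. Hölder's inequality gives $\|\hat\epsilon^3-\epsilon^3\|_2=O_p(n^{-1/4})$, which settles the cubes. For the squares, write $\hat\epsilon^2-\epsilon^2=d^2-2\epsilon d$. Then $|\langle wd^2\rangle|\le K\|d\|_6^2=O_p(n^{-1/2})$. Also $\mathbf E|\langle wx_{\cdot j}\epsilon\rangle|\le Kn^{-1/2}$ for every $j$, so
$$|\langle w\epsilon d\rangle|\le n^{-1/2}|u|_\infty\sum_{j\le p_0}|\langle wx_{\cdot j}\epsilon\rangle|=O_p(p_0L/n)=O_p(n^{-1/2}).\qquad∎$$

**Lemma 4.** *(a) W.h.p., $\hat\sigma^2=\langle\epsilon^2\rangle+O(p_0L^2/n)$.*

*(b) Fix a sequence of samples that satisfy the conclusions of Lemma 2 and $\|\hat\epsilon\|_6=O(1)$. Then, w.h.p. under $\mathbf P_*$, $\hat\sigma^{*2}=\langle\hat\epsilon^2g^2\rangle+O(p_0L^2/n)$.*

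**Proof of Lemma 4.** In either model, (6.15) shows that $|u|^2$, $u'W^{(1)}$ and $u'C_{11}u$ are $O(p_0L^2)$ w.h.p. Part (a) follows from
$$n(\hat\sigma^2-\langle\epsilon^2\rangle)=u'C_{11}u-2u'W^{(1)}.$$

For (b), note that (6.15) for the sample says $n^{-1/2}\sum x_i^{(1)}\hat\epsilon_i=s(\tilde\beta)$. With $u=\sqrt n(\hat\beta^*-\hat\beta)^{(1)}$, it follows that, w.h.p.,
$$n(\hat\sigma^{*2}-\langle\hat\epsilon^2g^2\rangle)=u'(C_{11}+n^{-1/2}H)u-2u'(s(\tilde\beta)+Y),$$
where
$$H=n^{-1/2}\sum x_i^{(1)}x_i^{(1)\prime}(g_i^2-1),\qquad Y=n^{-1/2}\sum x_i^{(1)}\hat\epsilon_i(g_i^2-1).$$
Since $\|x^{(1)}\|_6\le K\sqrt{p_0}$, (6.2) gives $|H|\le Kp_0L$ and $|Y|\le K\sqrt{p_0}L$ w.h.p. As $p_0L\le\sqrt n$, every term is $O(p_0L^2)$. ∎

### 6.3 Proof of Results

**Proof of Theorem 2.** Put $A=(\sigma^2\langle\alpha\alpha'\rangle)^{-1/2}$ and $A^*=\breve\Sigma^{-1/2}$. We apply Lemma 1 with the following choices.

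| | $\omega_i$ | $k_i$ | $h_i$ | $m$ |
|---|---|---|---|---|
| $R_n$ | $\epsilon_i/\sigma$ | $\sigma A\zeta_i$ | $1$ | $AMs(\beta)$ |
| $R_n^*$ | $g_i$ | $\hat\epsilon_iA^*\zeta_i$ | $\hat\epsilon_i^2/\hat\sigma^2$ | $A^*Ms(\hat\beta)$ |

*The moments match.* By (6.7), $\langle\alpha\alpha'\rangle=\bar\Sigma+o(1)$. By (6.7) and Lemmas 2 and 3,
$$\hat\Sigma=\langle\alpha\alpha'\rangle+O(n^{-1/2-\nu})\ \text{ w.h.p.},\qquad\breve\Sigma=\langle\alpha\alpha'\hat\epsilon^2\rangle+O_p(n^{-1/2-\nu}).\tag{6.18}$$
The inverse square root is Lipschitz on compact sets of positive definite matrices. So Lemma 3 gives $A^*=A+O_p(n^{-1/2})$, and also $\hat\sigma^2=\sigma^2+O_p(n^{-1/2})$. Hölder's inequality gives $\|k\|_4=O(1)$ and $\|k^*\|_4+\|h^*\|_3=O_p(1)$. By (6.5), $m=O(n^{-\nu})$ and $m^*=O_p(n^{-\nu})$.

Let $F_i=\zeta_i\zeta_i'-\alpha_i\alpha_i'$, so that $\|F\|_6=O(n^{-1/4})$ by (6.7). Then
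$$\Omega=I+\sigma^2A\langle F\rangle A,\qquad\Omega^*=I+A^*\langle F\hat\epsilon^2\rangle A^*+O_p(n^{-1/2-\nu}).$$
Thus $\Omega=I+O(n^{-\nu})$. Lemma 3, applied to the entries of $n^{1/4}F$, gives $\Omega^*-\Omega=O_p(n^{-1/2-\nu})$.

Since $\mathbf Eg_1^3=1$, Lemma 3 applied to the entries of $\zeta^{\otimes3}$ and $\zeta$ gives
$$\Theta^*-\Theta=\langle(A^*\zeta)^{\otimes3}\hat\epsilon^3\rangle-\mu_3\langle(A\zeta)^{\otimes3}\rangle=O_p(n^{-1/4}),$$
$$\rho^*-\rho=\hat\sigma^{-2}A^*\langle\zeta\hat\epsilon^3\rangle-\sigma^{-2}\mu_3A\langle\zeta\rangle=O_p(n^{-1/4}).$$

*Both pivots are ratio statistics.* Fix $\varepsilon>0$. For large $n$ there is an event $E_n$, of probability at least $1-\varepsilon$, on which the sample satisfies the conclusions of Lemma 2 and the $O_p$ bounds above, including that on $\|\hat\epsilon\|_6$, hold with a fixed constant. Fix any sequence of samples from the $E_n$. Under $\mathbf P_*$, Lemma 2 then applies to (2.1), with $\theta=\hat\beta$ and $r_i=\hat\epsilon_i$.

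For each pivot, use (6.16) in the numerator and Lemma 4 in the denominator. For $R_n$, also use (6.18) to replace $\hat\Sigma$. Since $|S|+|V|=O(L)$ w.h.p. by (6.2), we obtain (6.8) with remainder
$$O\big(Ln^{-1/2-\nu}+p_0L^3/n\big).$$
This is $o(n^{-1/2})$ by (A.6)(iii).

Lemma 1 now applies. Its error term is uniform over $E_n$, because the sequence of samples was arbitrary. As $\varepsilon$ was arbitrary too,
$$\Delta_n=\frac{|m^*-m|}{\sqrt{2\pi}}+o_p\big(|m^*-m|+n^{-1/2}\big).\tag{6.19}$$

*The shift.* By (6.6) and $(A^*-A)Ms(\hat\beta)=O_p(n^{-1/2-\nu})$,
$$\sqrt n(m^*-m)=-AJu+o_p(1),\qquad u=\sqrt n(\hat\beta-\beta)^{(1)}.$$
By (6.15), w.h.p. $Ju=N_n-JC_{11}^{-1}s(\tilde\beta)$. The last term has norm at most
$$\kappa_n\big(s(\tilde\beta)'C_{11}^{-1}s(\tilde\beta)\big)^{1/2}\le K\kappa_n|s(\tilde\beta)|_1=o(\kappa_n).$$
Since $N_n=O_p(\kappa_n)$ and $A=\sigma^{-1}\bar\Sigma^{-1/2}+o(1)$, (6.19) gives (5.1).

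If $\kappa_n\to0$, then (5.1) gives (1.3). Otherwise $\kappa_n$ is bounded away from zero along a subsequence. We have $\mathbf E|N_n|^2=\sigma^2\kappa_n^2$, and (6.4) implies $\mathbf E|N_n|^4\le K\kappa_n^4$. The Paley–Zygmund inequality then gives $\mathbf P(|N_n|\ge\sigma\kappa_n/2)\ge c$, so (5.1) rules out (1.3). The bound $\kappa_n=O(n^{b-\delta_1})$ was obtained after (6.5). ∎

**Proof of Theorem 1.** The Beta law has mean $1/4$, variance $1/16$ and third central moment $1/64$. Both it and the normal law have densities, so Cramér's condition holds. The matrix in (A.2)(iii) is $\operatorname{diag}(1,2)$. The remaining conditions hold with $a=0$, $b=1/5$ and $\delta_1=1/20$.

Here $\bar\Sigma=\sigma=1$ and $J=\kappa_n=n^{3/20}/2$, and $N_n/\kappa_n$ is standard normal. Divide (5.1) by $n^{3/20}$. ∎

**Proof of Theorem 3.** Take $\zeta_i=\alpha_i=\xi_i$ and $\nu=\min(\delta_1-\delta_2,1/4)$, and put $\delta_3=\delta_1-\gamma\delta_2>0$. Now (6.7) is trivial. The only other use of OLS or of $p\le n$ was in Lemma 2, so it suffices to reprove that lemma. For the bootstrap, we include in $E_n$ a nonrandom $o(n^{-1/2})$ bound on the conditional probability in (A.7).

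The bounds on $W^{(1)}$ and $C_{11}^{-1}W^{(1)}$ are unchanged. Conditions (A.6)(i) and (ii) force $\delta_1\le\gamma/4$, so $\delta_2<1/4$. Hence (A.7) gives $\tilde\theta\in\mathcal V$ w.h.p. Then (6.5), with $b=0$, gives $Ms(\tilde\theta)-Ms(\theta)=O(n^{-1/2-\nu})$, which is what (6.16) requires.

The last expression in (6.17) is now at least $cp_0n^{\delta_3}$. It therefore remains to show that $|W|_\infty\le t:=n^{\delta_3}/L$ w.h.p. Put $\bar e_i=e_i\mathbf 1(|e_i|\le n^{1/3})$. Since $\sum\mathbf Ee_i^6=O(n)$, we have $\bar e_i=e_i$ for all $i$ with probability $1-O(1/n)$, and $\sum|\mathbf E\bar e_i|=O(n^{-2/3})$. Also $\max|x_{ij}|=O(n^{1/12})$.

So each sum $n^{-1/2}\sum_ix_{ij}\bar e_i$ has mean $o(1)$, variance $O(1)$ and summands of size $O(n^{-1/12})$. By Bernstein's inequality, its modulus exceeds $t$ with probability at most $2\exp\{-c\min(t^2,tn^{1/12})\}$. The minimum divided by $n^{\delta_3}$ tends to infinity, while $\log p=O(n^{\delta_3})$. A union bound finishes the proof of Lemma 2.

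Hence (5.1) holds, and $\kappa_n=O(n^{-\delta_1})\to0$. ∎

## 7 Conclusion

Second-order correctness of the modified perturbation bootstrap follows from one comparison of smoothed densities and one solution of the KKT conditions. Under (A.1)–(A.6), the bootstrap always reproduces the variance, the skewness and the effect of studentization accurately enough. The only possible obstruction is that it evaluates the penalty bias at $\hat\beta$ instead of $\beta$. This error is negligible exactly when $\kappa_n\to0$.
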